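# A Sard theorem for partial maximizers and generic constraint qualification in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth a semi-infinite constraint $g(x,y)\le t$, $y\in Y$, must be for the standard constraint qualification to hold at all feasible points for almost every level $t$. Our main tool is a new form of Sard's theorem. Let $\varphi(x,w)$ be $C^k$ on $\mathbb R^p\times\mathbb R^d$ with $p\ge3$. We show that its values at the critical points where $w$ locally maximizes $\varphi(x,\cdot)$ form a null set when $k\ge p+\lfloor d/2\rfloor$, whereas the classical theorem requires $k\ge p+d$. This order is optimal if $d$ is odd or $d\le 2p-3$, and otherwise exceeds the optimal order by at most one. For programs with $n\ge3$ variables, a polyhedral set constraint and an $m$-dimensional box as index set, we deduce that $k\ge\max\{n,3+\lfloor (n-2)m/2\rfloor\}$ derivatives suffice. This gives the exact thresholds $n$ for $m=1$ and $n+1$ for $m=2$. For $m\ge3$ we determine the threshold within a factor of two.

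**Key Words.** Semi-infinite programming, value function, constraint qualification, Morse–Sard theorem, integral entropy function.

**2020 Mathematics Subject Classification.** 90C34, 49J52, 58K05.

## 1 Introduction.

We consider the family of semi-infinite programming problems

$$
(\mathrm{SIP}_t)\qquad \min_{x\in X}\ f(x)\quad\text{s.t.}\quad g(x,y)\le t\quad\forall y\in Y,
$$

where $t\in\mathbb R$, the set $X\subseteq\mathbb R^n$ is a convex polyhedron, $Y$ is a nonempty compact index set, and $f,g$ are of class $C^k$ with $k\ge2$. No convexity or concavity of $f$ or $g$ is assumed. The surveys [9, 12] give background. In terms of the value function $V(x):=\max_{y\in Y}g(x,y)$, the constraint reads $V(x)\le t$.

Xu, Wu and Ye [19] solve such problems by replacing $V$ with the integral entropy function

$$
\gamma_\rho(x):=\rho^{-1}\ln\int_Y\exp[\rho g(x,y)]\,dy .
$$

They prove that an accumulation point of stationary points of the smoothed problems is stationary if the no nonzero abnormal multiplier constraint qualification (NNAMCQ) holds there. Much of the convergence theory of semi-infinite programming rests on this condition or on its Mangasarian–Fromovitz form. Since the accumulation point is unknown in advance, one would like the condition to hold at every feasible point after a small random change of $t$. This amounts to Sard's theorem for the nonsmooth function $V$.

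For a single function of $n$ variables the answer is classical: $C^n$ suffices [14, 17] and $C^{n-1}$ does not [18]. Barbet, Dambrine and Daniilidis [1] showed that $C^n$ still suffices for compact countable index sets. Definable data are covered by [4, 10]. For general compact index sets the statement is false even for $g=-\|x-y\|^2$, by an example of Ferry [7].

Maxima of smooth families were studied by Yomdin [20], and distance functions by Itoh and Tanaka [11] and Rifford [16]. For a compact $m$-dimensional manifold $Y$, the smallest sufficient order we know of in the literature is

$$
k\ge n+m(n+1).\tag{1.1}
$$

It is due to Barbet, Dambrine, Daniilidis and Rifford [2], who also applied it to semi-infinite programming. This bound charges one derivative for every coordinate of each of the $n+1$ indices in a Carathéodory representation.

In this paper we show that a variable over which one maximizes costs only half a derivative. For a $C^k$ function $\varphi(x,w)$ on $\mathbb R^p\times\mathbb R^d$, Theorem 3.1 says that the values at critical points where $w$ is a local maximizer form a null set if $k\ge\max\{2,p+\lfloor d/2\rfloor\}$. For $p\ge3$ this is optimal when $d$ is odd or $d\le2p-3$.

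To state the consequences for $(\mathrm{SIP}_t)$, put

$$
K(n,m):=\max\Big\{n,\ 3+\Big\lfloor\frac{(n-2)m}{2}\Big\rfloor\Big\}\quad(n\ge3),\qquad K(n,m):=2\quad(n\le2).
$$

Suppose that $Y$ is a countable union of $C^k$ patches of dimension at most $m$, for example a box in $\mathbb R^m$. We prove that if $k\ge K(n,m)$, then for almost every $t$ the NNAMCQ holds at all feasible points. Let $k^*(n,m)$ be the least order with this property for $X=\mathbb R^n$ and $Y=[0,1]^m$. Together with our examples, this gives

$$
k^*(n,1)=n,\qquad k^*(n,2)=n+1\qquad(n\ge3),\tag{1.2}
$$

where (1.1) gives $2n+1$ and $3n+2$. In general,

$$
\max\Big\{n,\ 1+\frac m2\Big\lceil\frac n2\Big\rceil\Big\}\le k^*(n,m)\le K(n,m)\qquad(n\ge4).\tag{1.3}
$$

Thus growth of order $mn$ is unavoidable. The bounds in (1.3) differ by at most a factor of two, and we do not determine the exact value for general $m\ge3$.

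Our proof starts from Morse's decomposition of a critical set into subsets of manifolds [14]; see Moreira [13] for a version with parameters. We keep a whole nested family of such manifolds, one for each order of smoothness. The new step is to move one critical point through this family until it lies over a second one, and then use maximality at the second point. The use of density points in borderline cases follows Bates [3]. The case $p\le2$ is not new in substance; compare [15].

Section 2 relates the constraint qualification to partial maximizers, and Section 3 proves the Sard theorem. Section 4 applies it to $(\mathrm{SIP}_t)$ and to the smoothing problems. Section 5 contains the examples that give the lower bounds.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(z,r)$ a closed ball, co the convex hull and $\mathcal N_X$ the normal cone. For a set, $|\cdot|$ denotes outer Lebesgue measure and $\dim_H$ Hausdorff dimension. Submanifolds are embedded and have no boundary. The letter $C$ denotes constants that may change from line to line.

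## 2 Constraint qualifications and critical values

We begin with the formula for the Clarke generalized gradient of $V$.

**Proposition 2.1 (Danskin's theorem)** [5, Section 2.8] *The function $V$ is locally Lipschitz, and*

$$
\partial V(x)=\mathrm{co}\{\nabla_xg(x,y):y\in S(x)\},
$$

*where $S(x)$ is the set of maximizers of $g(x,\cdot)$ on $Y$.*

**Definition 2.1** *Let $x$ be feasible for $(\mathrm{SIP}_t)$. The* NNAMCQ *holds at $x$ if $V(x)<t$ or $0\notin\partial V(x)+\mathcal N_X(x)$. We call $t$ a critical level if the* NNAMCQ *fails at some feasible point. We call $x$ a stationary point, and $f(x)$ a stationary value, if there is $\mu\ge0$ with*

$$
0\in\nabla f(x)+\mu\,\partial V(x)+\mathcal N_X(x),\qquad \mu(V(x)-t)=0 .
$$

If $X$ has interior points, the NNAMCQ is equivalent to the extended Mangasarian–Fromovitz constraint qualification [19, Proposition 2.2].

**Assumption 2.1** *The compact set $Y$ is a countable union of patches $\pi(W)$, where $\pi$ is a $C^k$ map and $W$ is an open subset of $\mathbb R^{m'}$ for some $0\le m'\le m$. We call $m'$ the dimension of the patch.*

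Boxes, compact $C^k$ manifolds with corners and compact semialgebraic sets of dimension at most $m$ all satisfy this assumption. We take $m\ge1$ and fix a family of patches.

**Definition 2.2 (Partial maximizers)** *For a $C^1$ function $\varphi$ on an open subset of $\mathbb R^p\times\mathbb R^d$, let $Z(\varphi)$ be the set of points $(x,w)$ such that $\nabla\varphi(x,w)=0$ and $w$ is a local maximizer of $\varphi(x,\cdot)$.*

For $1\le\ell\le n+1$, let $\Sigma_{\ell,d}$ be the set of $x\in\mathbb R^n$ for which there are $y_1,\dots,y_\ell\in S(x)$ with two properties. They lie in patches whose dimensions add up to $d$. Their gradients $\nabla_xg(x,y_i)$ are affinely independent and have $0$ as a convex combination with positive weights.

Taking a representation with the fewest terms in Proposition 2.1 shows that

$$
0\in\partial V(x)\ \Longrightarrow\ x\in\Sigma_{\ell,d}\ \text{ for some }\ell\le n+1,\ d\le\ell m.\tag{2.1}
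$$

The next proposition removes the multipliers and $\ell-1$ decision variables while preserving maximality.

**Proposition 2.2** *Under Assumption 2.1, the set $V(\Sigma_{\ell,d})$ is contained in a countable union of sets $\varphi(Z(\varphi))$, where each $\varphi$ is $C^k$ on an open subset of $\mathbb R^{n+1-\ell}\times\mathbb R^d$.*

**Proof.** Fix the patches $\pi_1,\dots,\pi_\ell$. Write $g_i(x,w_i):=g(x,\pi_i(w_i))$ and $w=(w_1,\dots,w_\ell)$. Let $\Gamma$ be the set of pairs $(x,w)$ for which the points $y_i=\pi_i(w_i)$ are as in the definition of $\Sigma_{\ell,d}$. By Lindelöf's theorem it suffices to work near one point of $\Gamma$.

The gradients $\xi_i=\nabla_xg_i$ at this point span a subspace $E$ with basis $\xi_2-\xi_1,\dots,\xi_\ell-\xi_1$. Since the weights are positive, there is $\kappa>0$ with $\max_i\xi_i^Tv\ge\kappa\|v\|$ for all $v\in E$. Write $x=(u,\zeta)\in E^\perp\times E$.

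By the implicit function theorem, the point has a neighbourhood $U\times T\times W$, a product of open balls, on which the equations $g_1=\dots=g_\ell$ are equivalent to $\zeta=\vartheta(u,w)$ for a $C^k$ map $\vartheta:U\times W\to T$. We may also require $\|\nabla_xg_i-\xi_i\|\le\kappa$ there. Let $\varphi(u,w)$ be the common value of the functions $g_i(u,\vartheta(u,w),w_i)$.

Let $(u,\zeta,w)\in\Gamma$ lie in this neighbourhood, with weights $\lambda_i$. Then $V(u,\zeta)=\varphi(u,w)$. Differentiating $\varphi=\sum_i\lambda_ig_i(u,\vartheta,w_i)$ gives $\nabla_u\varphi(u,w)=0$.

For $w'\in W$, put $\zeta'=\vartheta(u,w')$ and choose $i$ with $\xi_i^T(\zeta-\zeta')\ge\kappa\|\zeta-\zeta'\|$. The mean value theorem gives

$$
\varphi(u,w')=g_i(u,\zeta',w_i')\le g_i(u,\zeta,w_i')\le V(u,\zeta)=\varphi(u,w).
$$

Hence $w$ maximizes $\varphi(u,\cdot)$ on $W$, and $(u,w)\in Z(\varphi)$. ■

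## 3 Sard's theorem for partial maximizers

We first record a standard covering argument in the form we need. Fix an integer $j\ge1$. A *box of size* $\delta=2^{-N}$ in $\mathbb R^b\times\mathbb R^{d'}$ is the product of a half-open dyadic cube of side $\delta^j$ in the first factor and one of side $\delta$ in the second. Any two boxes are nested or disjoint.

**Lemma 3.1** *Let $A$ be a bounded set and $c:A\to\mathbb R$. Then $|c(A)|=0$ in each of the following cases.*

(1) *$A\subseteq\mathbb R^b\times\mathbb R^{d'}$, the bound $|c(A\cap R)|\le C|R|$ holds for all small boxes $R$, and for almost every $z\in A$ we have $|c(A\cap R)|=o(|R|)$ as the box $R\ni z$ shrinks.*

(2) *$A\subseteq\mathbb R^b$ and $|c(u)-c(u')|\le C\|u-u'\|^\alpha$ on $A$, where $\alpha\ge\max\{b,2\}$.*

**Proof.** (1) The exceptional null set is covered by small boxes of arbitrarily small total volume, so its image is null. Given $\varepsilon>0$, consider the boxes of size at most $1$ that meet $A$ and satisfy $|c(A\cap R)|\le\varepsilon|R|$. The maximal ones are disjoint, lie in a fixed bounded set and cover the rest of $A$. The image of the rest therefore has measure $O(\varepsilon)$.

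(2) The case $b=0$ is trivial. Otherwise we apply (1) to ordinary cubes, for which the first bound is clear. Let $u\in A$ be a point of outer density one and let $P$ be a positive integer. If $R\ni u$ has small side $\delta$, all $P^b$ congruent subcubes of $R$ meet $A$. Two points of $A\cap R$ can then be joined through points of $A$ by $O(P)$ steps of length $O(\delta/P)$. So $c$ oscillates by at most $CP^{1-\alpha}\delta^\alpha\le C|R|/P$ on $A\cap R$. Since $P$ is arbitrary, (1) applies. ■

Now let $k\ge3$, let $\Omega\subseteq\mathbb R^p\times\mathbb R^d$ be open and let $Z\subseteq\Omega$. We write $z=(x,w)$ and regard $x$ as a linear function of $z$.

**Definition 3.1 (Flag)** *A flag for $Z$ is a family $(M_s,Z_s)_{2\le s\le k}$ with $M_k=\Omega$ and $Z_k=Z$ such that the following hold for $2\le s\le k-1$.*

(F1) *$M_s$ is a $C^s$ submanifold contained in $M_{s+1}$, and $Z_s\subseteq Z_{s+1}\cap M_s$.*

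(F2) *If a $C^s$ function on an open subset $O$ of $M_s$ vanishes on $Z_{s+1}\cap O$, then its differential vanishes on $Z_s\cap O$.*

(F3) *The restriction of $x$ to the tangent space $T_zM_s$ has the same rank $b_s$ for all $z\in Z_s$.*

*We put $b_k=p$.*

**Lemma 3.2** *There are countably many flags whose sets $Z_2$ cover $Z$.*

**Proof.** We descend in $s$. Given $(M_{s+1},Z_{s+1})$, we claim that for every $C^s$ submanifold $M\subseteq M_{s+1}$, the set $Z_{s+1}\cap M$ is covered by the sets $Z_s$ of countably many pairs satisfying (F1)–(F3). We use induction on $\dim M$.

Let $B$ consist of the points $z\in Z_{s+1}\cap M$ near which some $C^s$ function on $M$ vanishes on $Z_{s+1}\cap M$ and has nonzero differential at $z$. If $\dim M=0$, then $B$ is empty. Otherwise $B$ is covered by countably many $C^s$ hypersurfaces of $M$, to which the induction hypothesis applies. For the remaining points take $M_s=M$, and divide them according to the rank in (F3). This proves the claim. Taking $M=M_{s+1}$ completes the step. ■

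Fix a flag and a point $z_0\in Z_2$. We choose coordinates adapted to the nested spaces $T_s:=T_{z_0}M_s$. Choose nested lists $u_2\subseteq\dots\subseteq u_k=x$ of coordinates of $x$ such that $u_s$ consists of $b_s$ coordinates that are independent on $T_s$. The spaces $T_s\cap\{x=0\}$ are also nested, so they have nested coordinate systems $v_2\subseteq\dots\subseteq v_k=w$ made of coordinates of $w$.

Then $(u_s,v_s)$ is a coordinate system on $T_s$, and hence on $M_s$ near $z_0$. Denote its $C^s$ inverse by $\Psi_s$. For $2\le s\le k-1$, regard

$$
F_s:=\frac{\partial(x\circ\Psi_s)}{\partial v_s}
$$

as a $C^{s-1}$ function on $M_s$ near $z_0$. The coordinates $u_s$ already account for the rank $b_s$, so (F3) gives

$$
F_s=0\quad\text{on }Z_s.\tag{3.1}
$$

All points below lie in a sufficiently small neighbourhood of $z_0$. Constants may depend on the flag, on $z_0$ and on the functions involved, but not on these points. A *chain* is a sequence $a_1,\dots,a_q$ with $q\ge2$, $a_1\in Z_2$ and $a_i\in M_i$ for $i\ge2$. Its steps are $\tau_i:=\|a_i-a_{i-1}\|\le1$.

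**Lemma 3.3** *The estimate*

$$
|H(a_q)-H(a_1)|\le C\sum_{i=2}^q\tau_i^{\,r+2-i}\tag{3.2}
$$

*holds for all chains in each of the following cases.*

(1) *$1\le r\le k-1$, $q\le r+1$, and $H$ is a $C^r$ function on $M_{r+1}$ that vanishes on $Z_{r+1}$.*

(2) *$2\le r\le k$, $q\le r$, and $H$ is a $C^r$ function on $M_r$ whose differential vanishes on $Z_r$.*

*If $q=2$ and $a_1$ is a fixed point of outer density one of $Z_2$ in $M_2$, the left side of* (3.2) *is $o(\tau_2^r)$.*

**Proof.** For $r=1$, case (1) is Lipschitz continuity. At a density point, a $C^1$ function vanishing on $Z_2$ has zero differential, which gives the last assertion for $r=1$. We proceed by induction on $r$.

Assume case (1) for $r-1$, and let $H$ be as in case (2). Join $a_{i-1}$ to $a_i$ by the $\Psi_i$-image of a segment. This path lies in $M_i\subseteq M_r$ and has length at most $C\tau_i$. Each point $a$ on it ends a chain $a_1,\dots,a_{i-1},a$. Applying case (1) to the first derivatives of $H$ in the chart of $M_r$ gives

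$$
\|dH(a)\|\le C\sum_{h=2}^i\tau_h^{\,r+1-h}.
$$

Integrate along the paths. For $h\le i$ we have

$$
\tau_i\tau_h^{\,r+1-h}\le\tau_h^{\,r+2-h}+\tau_i^{\,r+2-h}\le\tau_h^{\,r+2-h}+\tau_i^{\,r+2-i},
$$

and (3.2) follows. When $q=2$, the same integration turns $o(\tau_2^{r-1})$ into $o(\tau_2^r)$.

Now let $H$ be as in case (1). By (F2), its restriction to $M_r$ falls under case (2), which settles $q\le r$. If $q=r+1$, the last step changes $H$ by at most $C\tau_{r+1}$, as (3.2) permits. ■

The next lemma is the main step. It moves a point $z$ to a point lying over $x(\tilde z)$, making each correction inside the smallest manifold that allows it.

**Lemma 3.4** *Let $z,\tilde z\in Z_2$ be near $z_0$ and put $\delta=\|z-\tilde z\|$. Define a chain by*

$$
a_1=z,\qquad a_s=\Psi_s\big(u_s(\tilde z),v_s(a_{s-1})\big)\quad(2\le s\le k).
$$

*Then $x(a_k)=x(\tilde z)$, $\tau_2\le C\|u_2(z)-u_2(\tilde z)\|$, and*

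$$
\tau_{s+1}\le C\|x(a_s)-x(\tilde z)\|\le C\delta^s\qquad(2\le s\le k-1).\tag{3.3}
$$

**Proof.** The first two assertions are immediate. To prove (3.3), we deform the chain. For $0\le\theta\le1$, put $a_1(\theta)=z$ and

$$
a_2(\theta)=\Psi_2\big(u_2(\tilde z),(1-\theta)v_2(z)+\theta v_2(\tilde z)\big),
$$

$$
a_s(\theta)=\Psi_s\big(u_s(\tilde z),v_s(a_{s-1}(\theta))\big)\qquad(3\le s\le k).
$$

For $s\ge2$, the curve $a_s(\cdot)$ is $C^1$, has speed at most $C\delta$ and runs in $M_s$ from $a_s$ to $\tilde z$. Denote the steps of the deformed chain by $\tau_i(\theta)$.

The points $a_s(\theta)$ and $a_{s+1}(\theta)$ both lie in $M_{s+1}$ and have the same coordinates $v_{s+1}$. Therefore

$$
\tau_{s+1}(\theta)\le C\|x(a_s(\theta))-x(\tilde z)\|.\tag{3.4}
$$

We show by induction that $\tau_i(\theta)\le C\delta^{i-1}$ for all $\theta$. This is clear for $i=2$. Suppose it holds for $2\le i\le s$, where $s\le k-1$. By (3.1) and Lemma 3.3(1) with $r=s-1$,

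$$
\|F_s(a_s(\theta))\|\le C\sum_{i=2}^s\delta^{(i-1)(s+1-i)}\le C\delta^{s-1}.
$$

The coordinates $u_s$ are constant along $a_s(\cdot)$, so

$$
\Big\|\frac{d}{d\theta}x(a_s(\theta))\Big\|=\Big\|F_s(a_s(\theta))\frac d{d\theta}v_s(a_s(\theta))\Big\|\le C\delta^s.
$$

Integrating from $\theta$ to $1$ gives $\|x(a_s(\theta))-x(\tilde z)\|\le C\delta^s$. By (3.4) this completes the induction. Taking $\theta=0$ gives (3.3). ■

**Theorem 3.1** *Let $k\ge2$ and let $\varphi$ be $C^k$ on an open subset of $\mathbb R^p\times\mathbb R^d$. Then*

$$
\dim_H\varphi(Z(\varphi))\le\max\Big\{\frac pk,\ \frac{p-1}k+\frac d{2k-2}\Big\}.\tag{3.5}
$$

*Moreover, $|\varphi(Z(\varphi))|=0$ if $p\le2$ or $k\ge p+\lfloor d/2\rfloor$.*

**Proof.** Consider products $\Omega=U\times W$ of open balls with rational centres and radii whose closures lie in the domain. Let $Z$ be the set of critical points $(x,w)\in\Omega$ at which $w$ maximizes $\varphi(x,\cdot)$ on all of $W$. These countably many sets cover $Z(\varphi)$, so it suffices to treat one of them.

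For $z=(x,w)$ and $\tilde z=(\tilde x,\tilde w)$ in $Z$,

$$
\varphi(\tilde z)\ge\varphi(\tilde x,w)\ge\varphi(z)-C\|x-\tilde x\|^2.
$$

By symmetry, $|\varphi(z)-\varphi(\tilde z)|\le C\|x-\tilde x\|^2$. This gives (3.5) for $k=2$. By Lemma 3.1(2), it also gives $|\varphi(Z)|=0$ for $p\le2$. We may therefore assume $k\ge3$.

By Lemma 3.2 and Lindelöf's theorem, it is enough to treat the part of one set $Z_2$ near one of its points $z_0$. Write $b=b_2$, and let $(u,v)$ and $(\tilde u,\tilde v)$ be the coordinates $(u_2,v_2)$ of $z$ and $\tilde z$. Here $v$ has at most $d$ components.

Take the chain of Lemma 3.4. Maximality at $\tilde z$ gives $\varphi(a_k)\le\varphi(\tilde z)$. By Lemma 3.3(2) with $r=k$,

$$
\varphi(z)-\varphi(\tilde z)\le C\Big(\|u-\tilde u\|^k+\sum_{s=2}^{k-1}\tau_{s+1}^{\,k+1-s}\Big).\tag{3.6}
$$

We have $s(k+1-s)\ge2k-2$ for $2\le s\le k-1$, and $\|z-\tilde z\|\le C(\|u-\tilde u\|+\|v-\tilde v\|)$. Hence (3.3), (3.6) and symmetry yield

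$$
|\varphi(z)-\varphi(\tilde z)|\le C\big(\|u-\tilde u\|^k+\|v-\tilde v\|^{2k-2}\big).\tag{3.7}
$$

Cover the coordinate domain by products of cubes of sides $\varepsilon^{1/k}$ in $u$ and $\varepsilon^{1/(2k-2)}$ in $v$. By (3.7), the set of values has dimension at most

$$
\frac bk+\frac d{2k-2}.\tag{3.8}
$$

*Case 1: $b=p$.* Here $u=x$, and $\tau_3,\dots,\tau_k$ vanish. So (3.6) gives $|\varphi(z)-\varphi(\tilde z)|\le C\|x-\tilde x\|^k$. The set of values has dimension at most $p/k$, and it is null for $k\ge p$ by Lemma 3.1(2).

Together with (3.8), this proves (3.5). It remains to prove nullity when $b<p$, assuming

$$
k\ge p\ge3,\qquad d\le2(k-p)+1.\tag{3.9}
$$

*Case 2: $b\le p-2$.* By (3.9),

$$
\frac d{2k-2}\le\frac{k-p+1/2}{k-1}\le\frac{k-p+3/2}{k}.
$$

Thus (3.8) is less than one.

*Case 3: $b=p-1$.* There is a unique $s\in\{2,\dots,k-1\}$ with $b_s=p-1$ and $b_{s+1}=p$. Put $j=k+1-s\ge2$. Let $x_*$ be the coordinate of $x$ missing from $u$, and let $\beta:=x_*\circ\Psi_2$. In the chain we have $a_2=\dots=a_s$ and $a_{s+1}=\dots=a_k$. So (3.3) and (3.6) give

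$$
\varphi(z)-\varphi(\tilde z)\le C\big(\|u-\tilde u\|^k+|\beta(\tilde u,v)-\beta(\tilde u,\tilde v)|^j\big).\tag{3.10}
$$

Let $A$ be the set of coordinates $(u,v)$ of our part of $Z_2$, and let $c=\varphi\circ\Psi_2$. We verify the hypotheses of Lemma 3.1(1) with this value of $j$. Let $R$ be a box of small size $\delta$ that meets $A$.

Since $u_s=u_2$, the chain rule shows that $\partial_v\beta$ is the $x_*$-row of the product $(F_s\circ\Psi_2)\,\partial_v(v_s\circ\Psi_2)$. The second factor is $C^1$. The first is $O(\delta^{s-1})$ on $R$, by (3.1) and Lemma 3.3(1).

The first derivatives of $F_s\circ\Psi_2$ are $O(\delta^{s-2})$ on $R$. This is trivial for $s=2$. For $s\ge3$, the first derivatives of $F_s|_{M_{s-1}}$ vanish on $Z_{s-1}$ by (F2), and Lemma 3.3(1) applies to them with $r=s-2$. Consequently

$$
\partial_v\beta=O(\delta^{s-1}),\qquad\partial_u\partial_v\beta=O(\delta^{s-2})\qquad\text{on }R.\tag{3.11}
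$$

Let $u^0$ be the centre of the first factor of $R$, and put $\beta_0(v)=\beta(u^0,v)$. Since $(s-2)+j+1=k$, the second estimate in (3.11) gives, for points of $R$,

$$
|\beta(\tilde u,v)-\beta(\tilde u,\tilde v)|\le|\beta_0(v)-\beta_0(\tilde v)|+C\delta^k.
$$

By the first estimate in (3.11), the range of $\beta_0$ is covered by $O(\delta^{s-k})=O(\delta^{1-j})$ intervals of length $\delta^k$. By (3.10), the function $c$ oscillates by $O(\delta^{jk})$ on the part of $A\cap R$ belonging to one interval. Hence

$$
|c(A\cap R)|\le C\delta^{jk+1-j}\le C\delta^{j(p-1)+d}\le C|R|,
$$

where the middle inequality uses $j(k-p)\ge2(k-p)\ge d-1$.

If $R$ shrinks to a point of outer density one of $A$, the last assertion of Lemma 3.3 gives $\partial_v\beta=o(\delta^{s-1})$ on $R$. Since $s<k$, only $o(\delta^{s-k})$ intervals are then needed, so $|c(A\cap R)|=o(|R|)$. Lemma 3.1(1) gives $|c(A)|=0$. ■

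## 4 Semi-infinite programs and their smoothing problems

We now combine Proposition 2.2 with Theorem 3.1.

**Theorem 4.1** *Let $X\subseteq\mathbb R^n$ be a convex polyhedron, let $f,g$ be $C^k$, and let Assumption 2.1 hold.*

(1) *If $k\ge K(n,m)$, the critical levels form a null set. That is, for almost every $t$ the* NNAMCQ *holds at every feasible point of $(\mathrm{SIP}_t)$.*

(2) *If $k\ge\max\{n,K(n-1,m)\}$, then for every $t$ the stationary values of $(\mathrm{SIP}_t)$ form a null set. For $m\le2$ this condition is just $k\ge\max\{n,2\}$.*

**Proof.** Every $x\in X$ lies in the relative interior of one of finitely many faces, and $\mathcal N_X(x)$ is orthogonal to that face. Restricting $f$ and $g$ to the affine hull of the face therefore preserves stationarity and failure of the NNAMCQ. Since $K$ is nondecreasing in $n$, we may assume $X=\mathbb R^n$.

(1) By (2.1) and Proposition 2.2, it suffices to apply Theorem 3.1 with $p=n+1-\ell$ and $d\le\ell m$. The case $p\le2$ needs only $k\ge2$. Otherwise $1\le\ell\le n-2$, and it is enough to have

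$$
k\ge n+1-\ell+\lfloor\ell m/2\rfloor.
$$

For $m=1$ the right side is at most $n$. For $m\ge2$ it is nondecreasing in $\ell$, so it is at most $3+\lfloor(n-2)m/2\rfloor$.

(2) Let $x$ be stationary. By Carathéodory's theorem for cones,

$$
\nabla f(x)+\sum_{i=1}^r\mu_i\nabla_xg(x,y_i)=0,
$$

where $0\le r\le n$, $\mu_i>0$, $g(x,y_i)=t$, and the $r$ constraint gradients are linearly independent. Fix $y^0\in Y$ and choose an integer $\Lambda>\sum_i\mu_i$. Consider the function

$$
f(x)+\Lambda\sigma\,(g(x,y)-t),\qquad (y,\sigma)\in(Y\times\{1\})\cup\{(y^0,0)\}.
$$

Its value function is $f+\Lambda\max\{V-t,0\}$, which equals $f$ at $x$.

The indices $(y^0,0)$ and $(y_i,1)$ are maximizers with affinely independent gradients. The positive weights $1-\sum_i\mu_i/\Lambda$ and $\mu_i/\Lambda$ combine these gradients to $0$. The added index is a patch of dimension zero. So for this family, $x\in\Sigma_{r+1,d}$ with $d\le rm$.

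There are only countably many $\Lambda$. By Proposition 2.2 and Theorem 3.1, it is therefore enough that $k\ge n-r+\lfloor rm/2\rfloor$ for $0\le r\le n-3$. As in (1), this follows from the assumed bound. ■

For $m\le2$ and $n\ge2$, part (2) requires exactly the smoothness of the unconstrained Morse–Sard theorem. It is optimal by Whitney's example [18].

We turn to the smoothing problems of [19],

$$
(\mathrm{VP}_t)_\rho\qquad\min_{x\in X}\ f(x)\quad\text{s.t.}\quad\gamma_\rho(x)\le t.
$$

Their stationary points are defined as in Definition 2.1, with $\gamma_\rho$ in place of $V$.

**Corollary 4.1** *Under the hypotheses of Theorem 4.1(1), suppose that $Y\subseteq\mathbb R^m$ is the closure of its interior. For almost every $t$ the following holds. If $\rho_\nu\uparrow\infty$ and $\{x^\nu\}$ is a bounded sequence with $x^\nu$ stationary for $(\mathrm{VP}_t)_{\rho_\nu}$, then every accumulation point is stationary for $(\mathrm{SIP}_t)$. If also $\|x^{\nu+1}-x^\nu\|\to0$, then $f(x^\nu)$ converges.*

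**Proof.** Take $t$ outside the null set of critical levels. Since $\gamma_\rho(z)\to V(x)$ as $z\to x$ and $\rho\to\infty$ [19, Lemma 3.1], all accumulation points are feasible, and so satisfy the NNAMCQ. By [19, Theorem 3.1], an accumulation point of such a sequence at which the NNAMCQ holds is stationary.

If the steps tend to zero, the accumulation points of $f(x^\nu)$ form an interval of stationary values. By Theorem 4.1(2), this interval is a single point. ■

## 5 Examples

We obtain intervals of critical values as sums of Cantor sets, a device familiar from examples for the classical theorem [6, 8]. Example 5.1 is of that classical kind. Example 5.2 realizes the exponent $2k-2$ in (3.7).

Fix $k\ge2$ and $\sigma>0$. Let $B$ be a large integer, and let $D\subseteq\{0,\dots,B-1\}$ contain $0$ and have at most $B^\sigma$ elements. For a finite or infinite word $a=(a_1,a_2,\dots)$ over $D$, put $c_a=\sum_ja_jB^{-j}$. Let $E(D)$ be the set of all these numbers.

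Let $\nu\ge1$ be an integer, let $\alpha>\sigma/\nu$ and put $r=B^{-\alpha}$. For large $B$ we have $r\le1/4$, and we can choose points $P(i)\in\mathbb B(0,1/2)\subseteq\mathbb R^\nu$, $i\in D$, at mutual distances at least $5r$, with $P(0)=0$. We call the points

$$
P_a:=\sum_jr^{j-1}P(a_j)
$$

a *Cantor system with exponent* $\alpha$. The triangle inequality gives three properties.

(C1) The balls $\mathbb B(P_a,2r^j)$ for distinct words of length $j$ are disjoint.

(C2) If $a'$ extends a word $a$ of length $j$, then $\|P_{a'}-P_a\|\le\frac23r^j$. If $a'$ has length $j+1$, then $\mathbb B(P_{a'},2r^{j+1})\subseteq\mathbb B(P_a,r^j)$.

(C3) If two words, padded with zeros, first differ in place $j$, their points are at least $r^j$ apart.

In any dimension, let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $\mathbb B(0,1)$ and vanishes outside $\mathbb B(0,2)$.

**Example 5.1** *If $\sigma<1/k$ and $B$ is large, there is $h\in C^k(\mathbb R)$ for which every element of $E(D)$ is a critical value.*

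Take a Cantor system in $\mathbb R$ with $\sigma<\alpha<1/k$, and put

$$
h(x)=\sum_{j\ge1}\sum_{a\in D^j}a_jB^{-j}\chi\Big(\frac{x-P_a}{r^j}\Big).
$$

By (C1), the $j$th inner sum has $C^k$ norm $O(B^{-j(1-\alpha k)})$, so the series converges in $C^k$. For an infinite word $a$, each inner sum is constant near $P_a$, by (C1) and (C2). Hence $h(P_a)=c_a$ and $h'(P_a)=0$.

**Example 5.2** *If $\sigma<\min\{q/2,m/(2k-2)\}$ and $B$ is large, there is $G\in C^k(\mathbb R^q\times\mathbb R^m)$ with the following property. For each $c\in E(D)$ there is $(x,y)$ with $\|y\|\le1$ and*

$$
\nabla_xG(x,y)=0,\qquad G(x,y)=c=\max_{y'\in\mathbb R^m}G(x,y').
$$

Take a Cantor system $(x_a)$ in $\mathbb R^q$ with exponent $1/2$. Take another, $(y_a)$, in $\mathbb R^m$ with exponent $\alpha$, where $\sigma/m<\alpha<1/(2k-2)$, and put $r=B^{-\alpha}$. Define

$$
Q_a(x)=c_a-B\|x-x_a\|^2.
$$

If $a,a'$ first differ in place $j$, then $|c_a-c_{a'}|\le B^{1-j}\le B\|x_a-x_{a'}\|^2$ by (C3). Thus for all words,

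$$
Q_a(x_{a'})\le c_{a'}.\tag{5.1}
$$

For $a\in D^j$, let $a^-$ be $a$ without its last letter. Put

$$
\chi_a(x,y)=\chi\Big(\frac{x-x_a}{r^j}\Big)\chi\Big(\frac{y-y_a}{r^j}\Big),\qquad
G=Q_\emptyset+\sum_{j\ge1}\sum_{a\in D^j}\chi_a\,(Q_a-Q_{a^-}).
$$

The function $Q_a-Q_{a^-}$ is affine. Its slope is $O(B^{-j/2})$ and its value at $x_a$ is $O(B^{-j})$, with constants depending on $B$. Since $B^{-1/2}\le r$, it is $O(B^{-j/2}r^j)$ on the support of $\chi_a$. By (C1), the $j$th inner sum has $C^k$ norm $O(B^{-j/2}r^{-j(k-1)})$. This is summable because $\alpha(k-1)<1/2$, so $G\in C^k$.

By (C2) and $\|x_a-x_{a^-}\|\le r^{j-1}/2$, we have $\chi_{a^-}=1$ on the support of $\chi_a$ for $j\ge2$. At each point, the nonzero cutoffs therefore belong to the successive prefixes of one word, and all except possibly the last equal $1$. So $G(x,y)$ is a convex combination of two numbers $Q_a(x)$, or a limit of such numbers.

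Now let $a$ be an infinite word. By (5.1), $G(x_a,y)\le c_a$ for every $y$. Each cutoff of a prefix of $a$ equals $1$ near $(x_a,y_a)$, and each other cutoff vanishes near this point. Summing and differentiating termwise gives $G(x_a,y_a)=c_a$ and $\nabla_xG(x_a,y_a)=0$.

**Example 5.3** *Let $X=\mathbb R^n$ and $Y=[0,1]^m$. Let $\ell,q\ge1$ be integers with $b:=n+1-\ell-\ell q\ge0$, and put*

$$
\Delta:=\frac bk+\ell\min\Big\{\frac q2,\frac m{2k-2}\Big\}.
$$

*If $\Delta>1$, there is a $C^k$ function $g$ for which every $t\in[0,1]$ is a critical level. If $\Delta\le1$, there are $C^k$ functions $g$ whose critical levels contain sets of Hausdorff dimension arbitrarily close to $\Delta$. When $\ell=1$, these levels belong to $g(Z(g))$.*

We use $\ell$ functions $G_i$ from Example 5.2 and $b$ functions $h_i$ from Example 5.1. Choose admissible parameters $\sigma$ for them whose sum is close to $\Delta$.

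Take $B=2^N$ with $N$ large. Assign to these functions disjoint sets of the $N$ binary places, giving each at most $\sigma N$ places. The digit set $D$ of a function consists of the integers in $[0,B)$ whose binary digits vanish outside its places. If $N'$ places are assigned in all, the sum of the sets $E(D)$ is a set of the same form with $2^{N'}$ digits, and it has dimension $N'/N$. If $\Delta>1$, we can take $N'=N$, and the sum is $[0,1]$. Otherwise $N'/N$ can be made arbitrarily close to $\Delta$.

Choose disjoint balls $\mathbb B(\eta_i,\varepsilon)\subseteq Y$, $1\le i\le\ell$. Choose a smooth partition of unity $\psi_1,\dots,\psi_\ell$ on $\mathbb R^m$ with $\psi_i=1$ on the $i$th ball. The $n$ decision variables are $x^1,\dots,x^\ell\in\mathbb R^q$ and the scalars $\zeta_1,\dots,\zeta_{\ell-1},s_1,\dots,s_b$. Put $\zeta_\ell=-\sum_{i<\ell}\zeta_i$ and

$$
g(x,y)=\sum_{i=1}^\ell\psi_i(y)\Big[\ell\,G_i\Big(x^i,\frac{y-\eta_i}{\varepsilon}\Big)+\zeta_i\Big]+\sum_{i=1}^bh_i(s_i).
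$$

Choose one element from each Cantor set, say $c_i$ for $G_i$ and $c_i'$ for $h_i$. Take the corresponding points $x^i$ and $s_i$. Put $c=\sum_ic_i$ and $\zeta_i=c-\ell c_i$, so that the $\zeta_i$ sum to zero.

Each bracket is at most $c$. The $i$th bracket equals $c$ at a point of the $i$th ball where $\nabla_xg=\nabla\zeta_i$. These gradients sum to zero. Hence $0\in\partial V(x)$ and $V(x)=c+\sum_ic_i'$, which proves the assertions.

**Theorem 5.1** (1) *Let $p\ge3$ and $d\ge1$. If $d$ is odd or $d\le2p-3$, put $k=p+\lfloor d/2\rfloor-1$. Otherwise put $k=p+d/2-2$. Then there is $\varphi\in C^k(\mathbb R^p\times\mathbb R^d)$ with $[0,1]\subseteq\varphi(Z(\varphi))$.*

(2) *The relations* (1.2) *and* (1.3) *hold, and $K(3,m)-1\le k^*(3,m)\le K(3,m)$. In particular, $K(n,m)\le2k^*(n,m)$ for all $n\ge3$ and $m\ge1$.*

**Proof.** (1) Use Example 5.3 with $n=p$, $m=d$ and $\ell=1$.

If $d\le2p-3$, take $q=1$. Then $k\le2p-3$, so $(p-1)/k+1/2>1$. Also

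$$
\frac{p-1}k+\frac d{2k-2}>\frac{p-1+d/2}{k}\ge1.
$$

Thus $\Delta>1$.

If $d\ge2p-2$, take $q=2$. Since $p>2$, it suffices to show that $(p-2)/k+d/(2k-2)>1$. For even $d$ this follows from $k=p-2+d/2$. For odd $d$ we have $k=p-2+(d+1)/2\le d$. Hence $d/(2k-2)>(d+1)/(2k)$, and the inequality follows again.

(2) The upper bounds are Theorem 4.1(1). The examples used in (1) give $k^*(n,1)\ge n$ and $k^*(n,2)\ge n+1$ for $n\ge3$, as well as the lower bound for $n=3$. Adding unused index variables gives $k^*(n,m)\ge n$.

For $n\ge4$, take $\ell=\lceil n/2\rceil$ and $q=1$ in Example 5.3, and let $2\le k<1+\ell m/2$. Then $\ell m/(2k-2)>1$. Moreover, either $\ell/2>1$, or $n=4$, $\ell=2$ and $b=1$. In both cases $\Delta>1$, which proves (1.3). The last assertion follows from these bounds and $3+(n-2)m/2\le2+nm/2$. ■

## References

[1] L. Barbet, M. Dambrine and A. Daniilidis, *The Morse–Sard theorem for Clarke critical values*, Adv. Math., **242**(2013), 217-227.

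[2] L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math., **212**(2016), 757-790.

[3] S.M. Bates, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., **117**(1993), 279-283.

[4] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., **18**(2007), 556-572.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley-Interscience, New York, 1983.

[6] J. Ferrera, *An elementary example of Sard's theorem sharpness*, arXiv:2202.08000, 2022.

[7] S. Ferry, *When ε-boundaries are manifolds*, Fund. Math., **90**(1976), 199-210.

[8] E.L. Grinberg, *On the smoothness hypothesis in Sard's theorem*, Amer. Math. Monthly, **92**(1985), 733-734.

[9] R. Hettich and K.O. Kortanek, *Semi-infinite programming: theory, methods, and applications*, SIAM Rev., **35**(1993), 380-429.

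[10] A.D. Ioffe, *A Sard theorem for tame set-valued mappings*, J. Math. Anal. Appl., **335**(2007), 882-901.

[11] J. Itoh and M. Tanaka, *A Sard theorem for the distance function*, Math. Ann., **320**(2001), 1-10.

[12] M. López and G. Still, *Semi-infinite programming*, Eur. J. Oper. Res., **180**(2007), 491-518.

[13] C.G. Moreira, *Hausdorff measures and the Morse–Sard theorem*, Publ. Mat., **45**(2001), 149-162.

[14] A.P. Morse, *The behavior of a function on its critical set*, Ann. of Math., **40**(1939), 62-70.

[15] D. Pavlica and L. Zajíček, *Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$*, Indiana Univ. Math. J., **55**(2006), 1195-1207.

[16] L. Rifford, *A Morse–Sard theorem for the distance function on Riemannian manifolds*, Manuscripta Math., **113**(2004), 251-265.

[17] A. Sard, *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc., **48**(1942), 883-890.

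[18] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., **1**(1935), 514-517.

[19] M. Xu, S.-Y. Wu and J.J. Ye, *Solving semi-infinite programs by smoothing projected gradient method*, Comput. Optim. Appl., **59**(2014), 591-616.

[20] Y. Yomdin, *Maxima of smooth families III: Morse–Sard theorem*, preprint, Max-Planck-Institut, Bonn, 1984.
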